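# What Message Passing Complexity Measures: Certificates and Covers for GNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Message Passing Complexity (MPC), introduced by Kemper, Wollschläger and Günnemann, scores a graph task by the probability that its answer survives random message loss. Their main theorem concerns one value of this score: it states that MPC is infinite exactly when message passing cannot separate two inputs with different answers. We determine MPC over its whole range. On graphs of bounded degree, the MPC of *every* task equals, up to constant factors, the least number $C$ of messages from which the answer can be deduced. For maximum degree $\Delta$ it lies between $\Omega(\log(C+1)+C/\Delta^4)$ and $O(C\log(\Delta+1))$, and both bounds are attained. We also show that one direction of the original theorem fails from depth three on: at sufficient depth, infinite MPC is characterized by graph covers. A small change to the deduction rule restores the intended theorem and preserves our bounds. As applications, we obtain the optimal lower bound on the growth of MPC with depth and a formula for tasks with many source nodes.

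## 1 Introduction

The Weisfeiler–Leman (WL) test tells us which inputs a Message Passing Neural Network (MPNN) can separate [2, 3]. It does not tell us how hard the separation is. Kemper et al. [1] proposed Message Passing Complexity (MPC) to fill this gap. They run the WL test while losing messages at random, and take the negative log-probability that the answer can still be deduced. In their experiments, this number tracks the accuracy of trained networks.

The theory of MPC is less developed. Its central result, the Infeasibility theorem of [1], only asks whether the score is finite. Their general lower bound on finite values follows a random walk to a single source node. On a connected regular graph with $n$ nodes, that bound tends to $\log n$ as the depth grows, however much information the task needs.

We replace the finite/infinite dichotomy by a two-sided estimate. A *certificate* is a set of messages from which the answer can be deduced. A small certificate gives small MPC, since it may happen to survive. The converse is the difficulty, because a task can have exponentially many certificates. Indeed, each node receives one message per layer on average, so comparison with a branching process gives only a logarithmic bound. We obtain a linear bound by exploiting collisions between routes, and we construct trees on which it is optimal.

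Our contributions are as follows.

- We show that the Infeasibility theorem fails as stated (§3) and give a criterion for infinite MPC in terms of covers (§4.3).
- We prove a quantitative infeasibility theorem for all tasks, graph families and depths, with optimal dependence on the degree. It holds for MPC and for a repaired measure MPC\*, whose infinite case is the statement intended in [1] (§4.2).
- We derive stronger bounds for retaining features, propagating features and reading rings (§5).

## 2 Background

**Notation.** Graphs are finite, simple and undirected, with node features $X_u$. We write $N(u)$ for the neighbors of $u$, $N[u]=N(u)\cup\{u\}$ and $p_u=1/|N[u]|$. Logarithms are natural. Fix a graph family $\mathcal G$, a node-level task $f$, a depth $L\ge1$, a graph $G\in\mathcal G$ of maximum degree $\Delta$, and a non-isolated node $v$ of $G$. (An isolated node loses no messages.) A *rival* is a pair $(G',w)$ with $G'\in\mathcal G$ and $f_w(G')\ne f_v(G)$.

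**Message passing.** A *model* starts from the features and computes
$$h^l_u=F^l\big(h_u^{l-1},\{\!\{h_a^{l-1}:a\in N(u)\}\!\}\big),\qquad l=1,\dots,L,$$
with arbitrary functions $F^l$. Injective functions give the WL colors $\mathrm{WL}^l_u$. Thus all models agree on two inputs exactly when their colors $\mathrm{WL}^L$ agree. For architectures that first transform the graph, for example by adding a virtual node, our bounds apply to the transformed undirected graph.

**Lossy WL and MPC** [1]. A *message* is a triple $(a,u,l)$ with sender $a\in N[u]$, receiver $u$ and layer $1\le l\le L$. A *pattern* $S$ is a set of messages, regarded as delivered. It defines colors
$$c_u^0=X_u,\qquad c_u^l=\big(m^l_{u\to u},\{\!\{m^l_{a\to u}:a\in N(u)\}\!\}\big),$$
where $m^l_{a\to u}=c_a^{l-1}$ if $(a,u,l)\in S$, and otherwise $m^l_{a\to u}$ is a reserved symbol $\bot$. We identify an injective hash with its argument. The *view* of $S$ is $c^L_v(G,S)$. The full pattern has view $\mathrm{WL}^L_v(G)$.

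Call $S$ a *certificate* if no rival has the same view under any pattern. Let $Z$ contain each message $(a,u,l)$ independently with probability $p_u$. The definition of [1], in the form spelled out in its appendix, is
$$\mathrm{MPC}=-\log\mathbb P[Z\text{ is a certificate}].$$

## 3 Limitations of the Infeasibility Theorem

The Infeasibility theorem [1, §4.2] asserts:

> **(I)** $\mathrm{MPC}=\infty$ if and only if some rival receives the same output as $(G,v)$ from every model.

Its first limitation is that it says nothing about finite values, which are the reason for introducing MPC. The second is that its "if" direction is false.

**Proposition 3.1.** *Statement (I) fails for every $L\ge3$.*

*Proof.* Let $\mathcal G$ consist of a hexagon $G$ and the disjoint union of two triangles, with one common feature. Let $f$ indicate whether a node lies on a triangle. All models give the same output at all twelve nodes.

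There are six possible colors at layer 1: the self-message is delivered or lost, and zero, one or two neighbor messages are delivered. Give the six nodes of $G$ different such colors, and deliver every later message. The view of $v$ contains the layer-1 colors of all nodes within distance $L-1\ge2$, hence at least five different ones. A view in a triangle contains at most three. So this pattern is a certificate, and it has positive probability. ∎

The proof in [1] assumes that every loss pattern can be copied to any WL-equivalent input. Copying can fail when two nodes of $G$ correspond to a single node of the rival. The losses then act as node identifiers, an effect that DropGNN [4] uses deliberately.

## 4 Certificates for Message Passing Complexity

The remaining proofs are in Appendix A.

### 4.1 Counting the messages a task needs

To repair (I), we ask only whether a view arises by erasing parts of a rival's WL color. Define the *pruning order* $\preceq$ on colors of the same layer recursively. The symbol $\bot$ is below everything, and features are comparable only when equal. Finally,
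$$(s,\{\!\{s_1,\dots,s_d\}\!\})\preceq(t,\{\!\{t_1,\dots,t_{d'}\}\!\})$$
means that $d=d'$, $s\preceq t$, and $s_i\preceq t_{\sigma(i)}$ for all $i$ and some permutation $\sigma$.

**Definition 4.1.** A pattern $S$ is a *WL-certificate* if no rival satisfies $c_v^L(G,S)\preceq\mathrm{WL}^L_w(G')$. Put
$$\mathrm{MPC}^*=-\log\mathbb P[Z\text{ is a WL-certificate}].$$
Let $C$ and $C^*$ be the least sizes of a certificate and a WL-certificate, with $\min\emptyset=\infty$.

The numbers $C$ and $C^*$ involve no probabilities. They are analogues of the certificate complexity of Boolean functions [7].

**Lemma 4.2.** *We have $C\le C^*$ and $\mathrm{MPC}\le\mathrm{MPC}^*$, with equality if $L\le2$. Supersets of WL-certificates are WL-certificates. Refining a task cannot decrease $\mathrm{MPC}^*$, and $\mathrm{MPC}^*$ is subadditive under concatenation of tasks.*

### 4.2 Certificate size determines MPC

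Let $\kappa_u$ be the probability that, in two given consecutive layers, delivered messages lead from $u$ back to $u$ along at least two different routes. Let $\kappa$ be the minimum of $\kappa_u$ over the component of $v$.

**Theorem 4.3 (Quantitative infeasibility).** *For every family, task and depth,*
$$\max\Big\{\frac{\kappa^2}{250}\,C,\ \frac12\log\frac{C}{16}\Big\}\ \le\ \mathrm{MPC}\ \le\ C\log\big(16(\Delta+1)\big),$$
*and $\kappa\ge 1/(8(\Delta+1)^2)$. The same inequalities hold for $\mathrm{MPC}^*$ and $C^*$. Moreover, $\mathrm{MPC}^*=\infty$ if and only if some rival receives the same output as $(G,v)$ from every model.*

At bounded degree, therefore, $\mathrm{MPC}=\Theta(C)$ and $\mathrm{MPC}^*=\Theta(C^*)$. The constants do not depend on the task, family, depth or number of nodes. Up to these constants, the complexity exceeds $k$ exactly when every set of at most $k$ messages leaves some rival possible. For MPC\*, statement (I) is the case of an unlimited budget.

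The lower bound also survives a virtual node. If the original graph has maximum degree $\Delta$ and no isolated nodes, the augmented graph has $\kappa\ge1/(18(\Delta+2)^2)$ (Lemma A.1).

Both sides of Theorem 4.3 are optimal, including the fourth power of the degree.

**Theorem 4.4 (Sharpness).** *There are absolute constants $\Delta_0,K$ such that, for all $\Delta\ge\Delta_0$ and $k\ge1$, there are tasks on trees of maximum degree at most $\Delta$ with, respectively,*

1. *$C=C^*=k$ and $\mathrm{MPC}=\mathrm{MPC}^*=k\log(\Delta+1)$;*
2. *$C^*\ge C\ge k$ and $\mathrm{MPC}\le\mathrm{MPC}^*\le K\big(\log(k+1)+k/\Delta^4\big)$.*

*Hence the least complexity of a task that needs at least $k$ messages is $\Theta(\log(k+1)+k/\Delta^4)$.*

Finite values also have a meaning for ordinary, lossless models. Statement (I) says that finite complexity guarantees a separating model. We can bound the size of that model.

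**Corollary 4.5 (Model size).** *If $\mathrm{MPC}^*<\infty$, a single model outputs $1$ on $(G,v)$ and $0$ on every rival, using at most $1+250\,\kappa^{-2}\,\mathrm{MPC}^*$ state bits per node, summed over the input embedding and all layers.*

### 4.3 Covers determine when MPC is infinite

We now return to the original measure. Say that $(G',w)$ *$R$-covers* $(G,v)$ if there is a feature-preserving map $\pi$ from the radius-$R$ ball around $w$ to $G$ such that $\pi(w)=v$ and, whenever $d(u',w)<R$, it maps $N(u')$ bijectively onto $N(\pi(u'))$.

**Theorem 4.6 (Corrected infeasibility).** *Let $G$ have $n$ nodes. Put $b=\lceil\log_2n\rceil$, or $b=0$ if the features of $G$ are pairwise distinct.*

1. *If some rival $L$-covers $(G,v)$, then $\mathrm{MPC}=\infty$.*
2. *If $\mathrm{MPC}=\infty$ and $L\ge b$, then some rival $(L-b)$-covers $(G,v)$.*

*If all components in $\mathcal G$ have diameter at most $D$ and $L>D+b$, then $\mathrm{MPC}=\infty$ if and only if some rival $L$-covers $(G,v)$. If the features of $G$ are distinct, this equivalence and statement (I) hold at every depth.*

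So the counterexample of §3 is part of a general phenomenon.

**Corollary 4.7.** *On a family of connected $n$-node graphs of diameter at most $D$, every isomorphism-invariant task has finite MPC everywhere once $L>D+\lceil\log_2n\rceil$. For general families, no polynomial-time algorithm decides whether $\mathrm{MPC}=\infty$ unless $\mathrm P=\mathrm{NP}$, even if the family consists of two cubic graphs and $L$ is given in unary.*

In contrast, $\mathrm{MPC}^*=\infty$ is decided by running the WL test.

## 5 Certificates in Practice: Three Fundamental Tasks

We revisit the three kinds of task studied in [1]. All bounds below hold for both measures.

**Retaining information.** For $f_v(G)=X_v$, Kemper et al. prove that MPC is $\Omega(L)$. Their proof uses the event that an entire layer is lost, so its slope is exponentially small in $n$. We obtain a slope independent of $n$, for every task that reads features at all.

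**Theorem 5.1 (Depth).** *If some rival $(G',v)$ differs from $G$ only in its features, then*
$$\mathrm{MPC}\ \ge\ \max\{\log(1+L/4),\ \kappa\lfloor L/2\rfloor\}\ =\ \Omega\big(\log(L+1)+L/\Delta^2\big).$$
*For all $\Delta\ge\Delta_0$ and $L\ge1$, some such task on trees of maximum degree at most $\Delta$ has $\mathrm{MPC}^*=O(\log(L+1)+L/\Delta^2)$.*

**Propagating information.** Let $U$ be a nonempty set of sources, and consider two conditions.

- **(N)** For each $u\in U$, some rival $(G',v)$ differs from $G$ only in $X_u$.
- **(S)** Every pattern that contains a chain of $L$ messages from each source to $v$ is a WL-certificate.

For example, both hold when each source carries its own tag and a freely chosen bit, each tag occurs once per graph, and $f$ is the list or the parity of the bits. Let $\operatorname{cov}(U,l)$ be the least number of radius-$l$ balls of $G$ that cover $U$, and put
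$$\Gamma=\sum_{l=0}^{L-1}\operatorname{cov}(U,l).$$

**Lemma 5.2.** *Under (N), $C\ge\Gamma$. Under (S), $C^*\le7\Gamma$ provided $L\ge6\max_{u\in U}d(u,v)$. When both bounds apply and the degree is bounded, $\mathrm{MPC}$ and $\mathrm{MPC}^*$ are $\Theta(\Gamma)$.*

The formula shows how the placement of the sources matters. At bounded degree and sufficient depth, $s$ consecutive nodes of a path cost $\Theta(L+s\log s)$, while a square block of $s$ grid nodes costs $\Theta(L+s)$.

**Topological feature extraction.** Suppose $v$ lies on a ring of length $s$ whose distances agree with those of $G$. The task is to report the labels on the ring. Assume that any one of them can be replaced by an unused label, so that (N) holds.

**Corollary 5.3.** *This task has $\mathrm{MPC}\ge\frac{\kappa^2}{1000}\,s\log(s/2)$ at every depth.*

At fixed degree, this improves the linear lower bound of [1] to $\Omega(s\log s)$. It remains true when ring membership is supplied as a node feature. The linear upper bound that [1] proves for that setting concerns the label of a single ring node.

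## 6 Limitations & Future Work

Our absolute constants are not optimized, so the lower bounds describe scaling and are numerically weak on small instances. At small depth, the two directions of Theorem 4.6 differ by $\lceil\log_2n\rceil$ in the radius, and we do not know the smallest possible gap. Theorem 4.3 has no restriction on the depth. We treat node-level tasks only. Finally, Corollary 4.5 concerns the existence of a small model. Whether training finds it remains open.

## 7 Related Work

**Quantitative expressivity.** The definition of MPC, the three tasks of §5, and the refinement and subadditivity arguments reused in Lemma 4.2 come from [1]. Other quantitative approaches use mixing [14], graph metrics [17] or robustness to edge noise [18]. Information contraction [15] and sensitivity under edge dropping [16] have been used to study long-range propagation. These works do not estimate MPC.

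**Randomness and covers.** Random node dropout [4] and unique identifiers [19] are known to take networks beyond WL. Lifting an execution to a cover goes back to Angluin [5], and closure under lifts characterizes nondeterministic local decision [6]. Theorem 4.6 adapts these ideas to lossy WL.

**Proof techniques.** Lossy WL is an oriented percolation process. On lattices, collisions are known to move the critical point away from its branching-process value [10, 11]. We need estimates that are uniform over irregular graphs, together with a task whose success can be recognized from an anonymous view. Lemma 5.2 uses chaining in the manner of Dudley [12]. Corollary 4.5 follows the construction with one coordinate per subformula in [13].

## 8 Conclusion

On graphs of bounded degree, MPC measures the number of messages needed to certify an answer, and we have determined the optimal dependence of this equivalence on the degree. At sufficient depth, the infinite values of MPC reflect graph covers. The pruning rule gives a measure with the same quantitative behavior whose infinite values are exactly the impossibilities of message passing.

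## A Proofs

**Extended notation.** Only the component of $v$ affects its view. There $p_u\le1/2$, every pattern has positive probability, and $(1-p_u)^{1/p_u}\ge1/4$. For a pattern $S$, define the *visible nodes* and *visible messages* by
$$A_L=\{v\},\qquad A_{l-1}=\{a:(a,u,l)\in S\text{ for some }u\in A_l\},$$
$$\operatorname{vis}(S)=\{(a,u,l)\in S:u\in A_l\}.$$
By induction on the layer, the view depends only on $\operatorname{vis}(S)$, the degrees of the nodes in $A_1,\dots,A_L$, and the features of the nodes in $A_0$. In particular, $S$ and $\operatorname{vis}(S)$ have the same view. Every node of $A_l$ with $l<L$ sends a visible message in layer $l+1$, so
$$\sum_{l=0}^{L-1}|A_l|\le|\operatorname{vis}(S)|.\tag{1}$$
In probability statements the sets $A_l$ refer to $Z$, and $W=|\operatorname{vis}(Z)|$.

### A.1 The pruning order

Induction on the layer gives three facts. The relation $\preceq$ is reflexive and transitive. If $S\subseteq S'$, then $c^l_u(G,S)\preceq c^l_u(G,S')$. A color containing no $\bot$ is below no other color.

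**Proof of Lemma 4.2.** Every view of a rival is below its WL color, so every WL-certificate is a certificate. If $L\le2$, each message occupies at most one position in the nested WL color. Every pruning is then the view of a pattern, and the two notions coincide. Closure under supersets follows from monotonicity and transitivity.

If $f$ refines $g$, every rival for $g$ is a rival for $f$, which proves the refinement claim. A rival for the concatenation of $f$ and $g$ is a rival for at least one of them. So a WL-certificate for both tasks is one for their concatenation. Harris's inequality [20] states that increasing events under a product measure satisfy $\mathbb P[E\cap E']\ge\mathbb P[E]\,\mathbb P[E']$. This gives subadditivity. ∎

### A.2 How many messages reach the target

**Lemma A.1.** *We have $1/(8(\Delta+1)^2)\le\kappa\le1/8$. After adding a virtual node to a graph of maximum degree $\Delta$ without isolated nodes, $\kappa\ge1/(18(\Delta+2)^2)$.*

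*Proof.* The routes $u\to a\to u$, for $a\in N[u]$, are delivered independently with probabilities $q_a=p_up_a$. These sum to at most $1/2$, so $\prod_a(1-q_a)\ge1/2$. Let $e_2=\sum q_aq_{a'}$, summed over unordered pairs of distinct nodes of $N[u]$. The event that exactly two routes are delivered, and a union bound, give
$$e_2/2\le\kappa_u\le e_2\le1/8.$$
With $m=|N[u]|\ge2$, we have $e_2\ge\binom m2m^{-2}(\Delta+1)^{-2}\ge\frac14(\Delta+1)^{-2}$.

In the augmented graph, $m\ge3$, and $m-1$ members of $N[u]$ are original nodes. Hence $e_2\ge\binom{m-1}2m^{-2}(\Delta+2)^{-2}\ge\frac19(\Delta+2)^{-2}$. ∎

**Lemma A.2 (Collisions).** *Let $\lambda=\kappa/60$ and $\theta=\kappa^2/240$. Then*
$$\mathbb E\,e^{\theta W}\le e^\lambda,\qquad \mathbb P[A_0\ne\emptyset]\le(1-\kappa)^{\lfloor L/2\rfloor}.$$

*Proof.* Fix two consecutive layers $l$ and $l-1$. Let $J_u$ be the set of senders whose messages reach $u$ in layer $l$, and let $K_a$ be the corresponding set for $a$ in layer $l-1$. All these sets are independent and have expected size $1$.

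*One receiver.* Put
$$M_u=|J_u|+\sum_{a\in J_u}|K_a|,\qquad R_u=\Big|\bigcup_{a\in J_u}K_a\Big|.$$
Then $\mathbb EM_u=2$. With probability $\kappa_u$, the node $u$ belongs to at least two sets in the union. Therefore
$$\mathbb ER_u\le1-\kappa.\tag{2}$$
A binomial variable $B$ of mean $1$ satisfies $\mathbb Ee^{tB}\le\exp(e^t-1)$. Applying this twice gives
$$\mathbb Ee^{M_u/2}\le\exp\big(e^{\sqrt e-1/2}-1\big)<9.$$
Let $\chi(x)=e^x-1-x$. Then $\mathbb E\chi(M_u/2)\le7$. The power series of $\chi$ shows that $\chi(sx)\le4s^2\chi(x/2)$ for $x\ge0$ and $0\le s\le1/2$. As $R_u\le M_u$ and $\chi$ is increasing on $[0,\infty)$,
$$\mathbb Ee^{\theta M_u+\lambda R_u}\le1+2\theta+\lambda(1-\kappa)+28(\theta+\lambda)^2.$$
Here $2\theta=\kappa\lambda/2$. Also $\theta\le\lambda/32$, so $28(\theta+\lambda)^2\le30\lambda^2=\kappa\lambda/2$. Thus
$$\mathbb Ee^{\theta M_u+\lambda R_u}\le1+\lambda\le e^\lambda.\tag{3}$$

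*Several receivers.* Condition on the layers above $l$, which determine $A_l$. Order $A_l$ and set $J'_u=J_u\setminus\bigcup_{u'<u}J_{u'}$. Let $M$ be the number of visible messages in layers $l$ and $l-1$. Then
$$M=\sum_{u\in A_l}\Big(|J_u|+\sum_{a\in J'_u}|K_a|\Big),\qquad |A_{l-2}|\le\sum_{u\in A_l}\Big|\bigcup_{a\in J_u'}K_a\Big|.$$
For a fixed set $J$, let
$$\Phi(J)=\mathbb E\exp\Big(\theta\sum_{a\in J}|K_a|+\lambda\Big|\bigcup_{a\in J}K_a\Big|\Big).$$
This is increasing in $J$. The sets $J'_u$ are disjoint, so
$$\mathbb E\big[e^{\theta M+\lambda|A_{l-2}|}\,\big|\,(J_u)_{u}\big]\le\prod_{u\in A_l}e^{\theta|J_u|}\Phi(J'_u)\le\prod_{u\in A_l}e^{\theta|J_u|}\Phi(J_u).$$
The factors on the right are independent, and each has mean at most $e^\lambda$ by (3). Hence the conditional mean of $e^{\theta M+\lambda|A_{l-2}|}$ is at most $e^{\lambda|A_l|}$.

Iterating from $|A_L|=1$ proves the first claim. If $L$ is odd, first append one independent layer at the bottom, which can only increase $W$.

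Finally, (2) gives $\mathbb E[|A_{l-2}|\mid A_l]\le(1-\kappa)|A_l|$. An empty $A_l$ forces $A_0=\emptyset$, so Markov's inequality proves the second claim. ∎

**Lemma A.3 (Degree-free bounds).** *For every integer $k\ge1$,*
$$\mathbb P[W\ge k]\le4/\sqrt k,\qquad\mathbb P[A_0\neq\emptyset]\le4/(L+4).$$

*Proof.* Let $n_l\ge|A_{l-1}|$ be the number of visible messages in layer $l$, and put $\psi(z)=((1+z)/2)^2$. For $t\in[0,1]$, the quantity $(1-t/m)^m$ is nondecreasing in $m\ge2$. So for $x,y\in[0,1]$, conditionally on the layers above $l$,
$$\mathbb E\big[y^{n_l}x^{|A_{l-1}|}\big]\ge\prod_{u\in A_l}\big(1-p_u(1-xy)\big)^{1/p_u}\ge\psi(xy)^{|A_l|},\tag{4}$$
where $0^0=1$.

Take $y=1-1/k$ and $x=(1+k^{-1/2})^{-2}$. Then $\psi(xy)=x$, and iterating (4) gives $\mathbb Ey^W\ge x\ge1-2/\sqrt k$. Therefore
$$\mathbb P[W\ge k]\le\frac{1-\mathbb Ey^W}{1-y^k}\le\frac{2/\sqrt k}{1-1/e}\le\frac4{\sqrt k}.$$

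Next take $y=1$ and iterate (4) starting from $x=0$. This gives $\mathbb P[A_0\ne\emptyset]\le s_L$, where $s_0=1$ and $s_{j+1}=s_j-s_j^2/4$. Since $1/s_{j+1}\ge1/s_j+1/4$, we get $s_L\le4/(L+4)$. ∎

### A.3 Quantitative infeasibility

**Proof of Theorem 4.3.** The proof of the inequalities is the same for both kinds of certificate, since each is a property of the view.

If $C=\infty$, the success probability is zero. If $C=0$, no rival has the degree of $v$, since the empty pattern reveals only the degree. Every view reveals the degree, so $\mathrm{MPC}=0$. Assume now that $1\le C<\infty$.

*Lower bounds.* If $Z$ is a certificate, so is $\operatorname{vis}(Z)$. Thus
$$e^{-\mathrm{MPC}}\le\mathbb P[W\ge C].$$
Lemma A.3 gives the logarithmic bound, and Lemma A.2 gives $\mathrm{MPC}\ge\theta C-\lambda$. All messages to $v$ in the last layer are lost with probability at least $1/4$, so also
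$$\mathrm{MPC}\ge\log(4/3)>1/4\ge120\lambda.\tag{5}$$
It follows that $\theta C\le\frac{121}{120}\mathrm{MPC}$, and hence $\mathrm{MPC}\ge\kappa^2C/250$. The bound on $\kappa$ is Lemma A.1.

*Upper bound.* Let $S=\operatorname{vis}(S)$ be a smallest certificate. By (1), it has at most $C+1$ pairs $(u,l)$ with $u\in A_l$ and $l\ge1$. Require $Z$ to agree with $S$ on all messages into these pairs. Then $\operatorname{vis}(Z)=S$.

A pair at which $S$ delivers $j$ messages meets the requirement with probability at least $p_u^j(1-p_u)^{1/p_u}\ge(\Delta+1)^{-j}/4$. By independence, the success probability is at least
$$(\Delta+1)^{-C}4^{-(C+1)}\ge(16(\Delta+1))^{-C}.$$

*Infinite values.* By Lemma 4.2, $\mathrm{MPC}^*=\infty$ exactly when the full pattern is not a WL-certificate. This means that $\mathrm{WL}^L_v(G)\preceq\mathrm{WL}^L_w(G')$ for some rival. The left side contains no $\bot$, so this is equality of WL colors, which is equivalent to agreement of all models. ∎

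**Proof of Corollary 4.5.** Take a smallest WL-certificate $S$, and let $\mathcal T_l=\{c^l_u(G,S):u\in A_l\}$. On any input, let the state of a node $u'$ at layer $l$ consist of the bits $\mathbf 1[t\preceq\mathrm{WL}^l_{u'}]$ for $t\in\mathcal T_l$.

At layer 0 this is a function of the feature. For $l\ge1$, every entry of $t\in\mathcal T_l$ is $\bot$ or belongs to $\mathcal T_{l-1}$. The bit for $t$ is therefore determined by the previous state of $u'$ and the multiset of previous neighbor states. So these states define a model.

Its single final bit is $1$ on $(G,v)$ and $0$ on all rivals. By (1) it uses at most $C^*+1$ bits, and Theorem 4.3 bounds $C^*$. ∎

### A.4 Sharpness

**Proof of Theorem 4.4(1).** Let $L=k$. Take a tree of depth $k$, rooted at $v$, in which all nodes of depth less than $k$ have degree $\Delta$. Fix a node $u$ of depth $k$. The family has two members, in which $u$ has feature $2$ or $3$ and all other nodes have feature $1$. The task is to output $X_u$.

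If $u\notin A_0$, the two graphs give the same view. If $u\in A_0$, the view contains a feature that occurs in no rival. So a pattern is a certificate, of either kind, exactly when it contains the $k$ successive messages along the path from $u$ to $v$. This has probability $(\Delta+1)^{-k}$. ∎

For part (2), we find a branching process inside the view that is within $O(\Delta^{-2})$ of critical, and whose individuals the view proves to be distinct nodes. In the rest of this subsection, $\Delta$ is sufficiently large and implicit constants are absolute.

**The tree.** Let $G$ be a tree rooted at $v$, with all leaves at depth $L+1$, such that:

- a node of depth $j\le L$ has degree in $[\Delta/2,\Delta]$, congruent to $j$ modulo 3;
- at most seven non-leaf children of any node have the same degree.

Such a tree exists because each residue class contains at least $\Delta/7$ admissible degrees.

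Reverse time, and call the step $(u,t)\to(a,t+1)$ *open* if $(a,u,L-t)\in Z$. Steps are open independently, with probability $p_u$. Extend this to all $t\ge0$ using further independent variables.

**The branching process.** Suppose a node $u$ of depth less than $L$ is reached at time $t$. Let $d$ be its degree and $p=1/(d+1)$. Declare $d-1$ of its children *eligible*; this omits one fixed child at the root and none elsewhere. For $i=0,1,2$, let $E_i$ be the set of eligible children $c$ for which $(u,t+i)\to(c,t+i+1)$ is open. Define two events:

- $B_1$: the step $(u,t)\to(u,t+1)$ is open;
- $B_2$: the step $(a,t+1)\to(u,t+2)$ is open for some $a\in E_0$.

Let $F=E_1$ on $B_1$, let $F=E_2$ on $B_2\setminus B_1$, and let $F=\emptyset$ otherwise. The *early offspring* of $u$ are the members of $E_0$. Its *late offspring* are the members of $F$ whose degree does not occur in $E_0$.

Each offspring is reached from $(u,t)$ by a designated open walk of length at most three. On $B_2\setminus B_1$, we use the same intermediate child $a$ for all late offspring.

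The steps examined at $u$ lie on its loop or on edges between $u$ and its children. These sets of steps are disjoint for different nodes, and each node is an offspring at most once. So the randomness used at $u$ is independent of everything examined before.

Give each node the weight $h(u)=1-p_u\in[1/2,1]$, and let $\xi_u$ be the total weight of the offspring of $u$.

**Lemma A.4.** *We have $\mathbb E\xi_u=h(u)+O(\Delta^{-2})$, $\ \mathbb E\xi_u^2\le12$, $\ \operatorname{Var}\xi_u\ge1/16$, and $0\le\xi_u\le\Delta$.*

*Proof.* Let $\beta=p\sum_ap_a=O(1/\Delta)$, summed over eligible children. Fix an eligible child $c$, and let $N_c$ be the event that no member of $E_0$ has the degree of $c$. Then $\mathbb P[N_c]\ge1-7p$.

Given $N_c$, the event $B_1\cup B_2$ is a union of independent events. One has probability $p$, and there is one of probability $pp_a$ for each eligible $a$ whose degree differs from that of $c$. These probabilities sum to $p+\beta+O(\Delta^{-2})$, and the probability of the union differs from the sum by $O(\Delta^{-2})$.

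The sets $E_1,E_2$ are independent of $(E_0,B_1,B_2)$. Hence
$$\mathbb P[c\text{ is an offspring}]=p+p\,\mathbb P[(B_1\cup B_2)\cap N_c]=p\big(1+p+\beta+O(\Delta^{-2})\big).$$
Also $p\sum_ch(c)=(d-1)p-\beta=1-2p-\beta$. Therefore
$$\mathbb E\xi_u=(1-2p-\beta)\big(1+p+\beta+O(\Delta^{-2})\big)=1-p+O(\Delta^{-2}).$$

Next, $\xi_u\le|E_0|+|E_1|+|E_2|$, a binomial variable of mean at most 3. Its second moment is at most 12. Finally, $\xi_u=0$ if no step leaving $(u,t)$ is open. This has probability at least $1/4$, and $\mathbb E\xi_u\ge1/2$, which gives the variance bound. The range of $\xi_u$ is immediate. ∎

**Lemma A.5.** *Let $L=3k+1$. With probability at least $(105k)^{-2}e^{-O(k/\Delta^4)}$, the process started at $(v,0)$ reaches at least $k+1$ nodes by time $3k$.*

*Proof.* Keep a queue, initially containing $v$. In each of $k$ rounds, remove one node, if there is one, and append its offspring. All these nodes are reached by time $3k$. Let $Y_j$ be the total weight in the queue after round $j$. If $Y_k>0$, at least $k+1$ nodes have been reached.

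We change the measure to remove the drift. If round $j$ processes $u$, put
$$g_j=1+\frac{h(u)-\mathbb E\xi_u}{\operatorname{Var}\xi_u}\,(\xi_u-\mathbb E\xi_u).$$
Put $g_j=1$ if the queue is empty. By Lemma A.4, $g_j=1+O(1/\Delta)$ lies in $[1/2,2]$. Conditionally on the earlier rounds,
$$\mathbb Eg_j=1,\qquad\mathbb E[g_j\xi_u]=h(u),\qquad\mathbb Eg_j^2=1+O(\Delta^{-4}).$$
So $\Lambda=\prod_{j\le k}g_j$ is the density of a probability measure $\mathbb Q$, and $\mathbb E\Lambda^2\le e^{O(k/\Delta^4)}$.

Under $\mathbb Q$, the sequence $Y_j$ is a martingale. Its increments $\xi_u-h(u)$ have conditional second moment at most $2(12+1)=26$. By the second moment inequality,
$$\mathbb Q[Y_k>0]\ge\frac{Y_0^2}{Y_0^2+26k}\ge\frac1{105k}.$$
Cauchy–Schwarz gives $\mathbb Q[Y_k>0]^2\le\mathbb P[Y_k>0]\,\mathbb E\Lambda^2$, which finishes the proof. ∎

**Proof of Theorem 4.4(2).** Let $L=3k+1$. Give the root feature $1$ and all other nodes feature $2$. For a connected set $T\ni v$ of non-leaf nodes of $G$, let $G_T$ be the subtree formed by $T$ and all children of its members. Its non-leaf nodes are exactly $T$, and they keep their degrees.

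Let $\mathcal G$ consist of $G$ and all $G_T$ with $|T|\le k$. Define $f_w(G')=1$ if $w$ has feature $1$ and $G'$ has at most $k$ non-leaf nodes, and $f_w(G')=0$ otherwise. The rivals of $(G,v)$ are the pairs $(G_T,v)$ with $|T|\le k$.

*Certificates are large.* Suppose $|S|<k$, and let $T=\bigcup_lA_l$. This set is connected, contains $v$, contains no leaf, and has at most $k$ elements by (1). The pattern $\operatorname{vis}(S)$ has the same view in $G_T$ as in $G$. Hence $C\ge k$.

*The event of Lemma A.5 gives a WL-certificate.* Suppose that this event holds and that $c_v^L(G,Z)\preceq\mathrm{WL}^L_v(G_T)$. To each open walk $\gamma$ from $(v,0)$ to $(u,t)$, with $t<L$, we assign a node $\varphi(\gamma)$ of $G_T$ such that
$$c_u^{L-t}(G,Z)\preceq\mathrm{WL}^{L-t}_{\varphi(\gamma)}(G_T).$$
The empty walk is sent to $v$. Given $\varphi(\gamma)$, choose a matching that witnesses this relation. The extension of $\gamma$ by an open loop step is sent to $\varphi(\gamma)$. Its extensions by open non-loop steps are sent to the matched neighbors of $\varphi(\gamma)$, which are distinct.

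The node $\varphi(\gamma)$ has the degree of $u$. It therefore lies in $T$ and has the depth of $u$ modulo 3. So steps to a child are mapped to steps to a child, and steps to the parent are mapped to steps to the parent.

For each of the at least $k+1$ reached nodes $u$, write $\varphi(u)$ for the image of the concatenated designated walk to $u$. The offspring of $u$ are mapped to children of $\varphi(u)$, and these children are distinct:

- two early offspring extend the same walk by different steps;
- the same holds for two late offspring;
- an early and a late offspring have different degrees.

Since $G_T$ is a tree, induction on depth shows that $\varphi$ is injective on the reached nodes. Thus $|T|\ge k+1$, and no rival is consistent with the view. By Lemma A.5,
$$\mathrm{MPC}^*\le2\log(105k)+O(k/\Delta^4).$$
The matching lower bound in the last sentence of the theorem follows from Theorem 4.3 and (5). ∎

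### A.5 Covers

**Proof of Theorem 4.6.** (1) Let $\pi$ be an $L$-cover by a rival $(G',w)$, and let $S$ be any pattern on $G$. For $d(u',w)<L$ and $a'\in N[u']$, put $(a',u',l)$ in $S'$ exactly when $(\pi(a'),\pi(u'),l)\in S$. Induction on $l$ gives
$$c^l_{u'}(G',S')=c^l_{\pi(u')}(G,S)\qquad\text{whenever }d(u',w)\le L-l.$$
The views agree, so $S$ is not a certificate.

(2) If $b>0$, assign distinct $b$-bit strings to the nodes of $G$. Define $S$ as follows. All self-messages are delivered. In layer $l\le b$, a node receives all neighbor messages if its $l$-th bit is $1$, and none otherwise. In layers $l>b$, everything is delivered.

Following first coordinates in $c_u^b$ recovers both $X_u$ and the string of $u$. Hence the colors $c^b_u$ are pairwise distinct on the component of $v$. For $b=0$, this holds by assumption.

Since $\mathrm{MPC}=\infty$, some rival $(G',w)$ has the same view under some pattern. Write $\tilde c$ for its colors and put $R=L-b$. We claim that for $0\le j\le R$, each $u'$ with $d(u',w)\le j$ satisfies $\tilde c_{u'}^{L-j}=c_u^{L-j}$ for some $u$ in the component of $v$.

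This holds for $j=0$. If it holds for some $j<R$, then layer $L-j$ of $S$ is fully delivered, so the equality of colors implies
$$\tilde c_{u'}^{L-j-1}=c_u^{L-j-1},\qquad\{\!\{\tilde c_{a'}^{L-j-1}:a'\in N(u')\}\!\}=\{\!\{c_a^{L-j-1}:a\in N(u)\}\!\}.\tag{6}$$
This proves the claim for $j+1$.

Following first coordinates down to layer $b$, we see that each $u'$ within distance $R$ of $w$ satisfies $\tilde c^b_{u'}=c^b_u$ for a unique $u$ in the component of $v$. Define $\pi(u')=u$. Then $\pi(w)=v$, and continuing down to layer 0 shows that $\pi$ preserves features. For $d(u',w)<R$, taking (6) down to layer $b$ shows that $\pi$ maps $N(u')$ bijectively onto $N(u)$. So $\pi$ is an $R$-cover.

If $L>D+b$, every node in the component of $w$ has distance less than $R$ from $w$, so $\pi$ is also an $L$-cover. If $b=0$, then $R=L$ and $S$ is the full pattern. In that case the argument also turns any WL-equivalent rival into an $L$-cover. Conversely, an $L$-cover has the same WL color, by the induction in (1). This gives (I). ∎

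**Proof of Corollary 4.7.** If $\mathrm{MPC}=\infty$, Theorem 4.6 gives a covering map from the whole graph of a rival to $G$. Its image is closed under taking neighbors, so it is surjective. Both graphs have $n$ nodes, so it is an isomorphism sending $w$ to $v$. This contradicts the invariance of $f$.

For the second claim, we use the fact that deciding whether a graph covers $K_4$ is NP-complete [8, 9]. Components can be tested separately, so it suffices to handle connected cubic graphs $H$ with more than four nodes. Take $\mathcal G=\{K_4,H\}$ with constant features, let $f$ be the number of nodes, and let $L=|V(H)|+3$. By Theorem 4.6, $\mathrm{MPC}=\infty$ at a node of $K_4$ exactly when $H$ covers $K_4$. ∎

### A.6 The bounds of §5

**Proof of Theorem 5.1.** If $A_0=\emptyset$, the view does not depend on the features, so the pattern is not a certificate. Lemmas A.1–A.3 give the lower bound.

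For sharpness, take two copies of the tree of §A.4, one with all features $1$ and one with all features $2$. The task is to output the common feature. Every pattern with $A_0\ne\emptyset$ is a WL-certificate.

Let $V_j$ be the total weight of generation $j$ of the branching process. By Lemma A.4, there is $\varepsilon=O(\Delta^{-2})$ such that $|\mathbb E\xi_u-h(u)|\le\varepsilon h(u)$, and also $\operatorname{Var}\xi_u\le24h(u)$. Different nodes reproduce independently. Hence
$$\tfrac12(1-\varepsilon)^j\le\mathbb EV_j\le(1+\varepsilon)^j\quad(j\le L),$$
$$\mathbb EV_{j+1}^2\le(1+\varepsilon)^2\,\mathbb EV_j^2+24\,\mathbb EV_j\quad(j<L).$$
It follows that $\mathbb EV_L^2\le(1+24L)(1+\varepsilon)^{2L}$, so
$$\mathbb P[V_L>0]\ge\frac{(\mathbb EV_L)^2}{\mathbb EV_L^2}\ge\frac{e^{-O(L/\Delta^2)}}{4(1+24L)}.$$
If $V_L>0$, there is an open walk of length at least $L$ from $(v,0)$. Its first $L$ steps show that $A_0\ne\emptyset$. ∎

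**Proof of Lemma 5.2.** Under (N), every certificate has $U\subseteq A_0$. Each source starts a chain of visible messages, which meets $A_l$ within distance $l$ of that source. Thus $|A_l|\ge\operatorname{cov}(U,l)$, and (1) gives $C\ge\Gamma$.

For the upper bound, let $\rho=\max_{u\in U}d(u,v)$ and $r_j=2^j-1$. Let $m\ge0$ be least with $r_m\ge\rho$. Then $3r_m\le6\rho\le L$. For $j\le m$, let $P_j$ be the set of centers of a smallest cover of $U$ by balls of radius $r_j$, with $P_0=U$ and $P_m=\{v\}$.

For $j<m$, each point of $P_j$ is within distance $r_j$ of a source, and hence within distance $r_j+r_{j+1}\le3\cdot2^j$ of $P_{j+1}$. Join it to $P_{j+1}$ by a chain of messages in the $3\cdot 2^j$ layers $3r_j+1,\dots,3r_{j+1}$, padded with self-messages. After layer $3r_m$, deliver the self-messages of $v$. By (S), this is a WL-certificate. Its size is at most
$$L+3\sum_{j<m}2^j\operatorname{cov}(U,r_j).$$
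The term $j=0$ of the sum is $\operatorname{cov}(U,0)$. For $1\le j<m$,
$$2^j\operatorname{cov}(U,r_j)\le2\sum_{l=2^{j-1}}^{2^j-1}\operatorname{cov}(U,l).$$
These ranges of $l$ are disjoint and lie below $L$. Since $L\le\Gamma$, the size is at most $7\Gamma$. Theorem 4.3 gives the last claim. ∎

**Proof of Corollary 5.3.** Let $U$ be the ring. If $L<\lfloor s/2\rfloor$, some ring node cannot lie in $A_0$, and $\mathrm{MPC}=\infty$. Otherwise, note that any two ring nodes in a ball of radius $l$ are within distance $2l$ along the ring. The ball therefore contains at most $4l+1$ of them, and
$$\Gamma\ge\sum_{l=0}^{\lfloor s/2\rfloor-1}\frac{s}{4l+1}\ge\frac s4\log\frac s2.$$
Lemma 5.2 and Theorem 4.3 complete the proof. ∎
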